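\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{\it Theorem}
\newtheorem{lemma}{\it Lemma}
\newtheorem{definition}{\it Definition}
\newtheorem{corollary}{\it Corollary}
\newtheorem{proposition}{\it Proposition}
\newtheorem{observation}{\it Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\rr}{\mathbf{r}}

\begin{document}

\title{Sharp Converses to the Entropic $\mathcal{L}_p$ Limits of Prediction, Generalization, and Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fang and Zhu bounded the $\mathcal{L}_p$ error of every predictor from below in terms of the conditional entropy of the target given the available data. We determine how far above this bound the least achievable error can lie when the data are jointly log-concave. For every $1<p<\infty$ we find the largest ratio, which does not depend on the amount of data, and all the distributions that attain it. For $p=2$ this is the sharp converse to the estimation counterpart of Fano's inequality, and its constant differs from the one known without conditioning. In general no single predictor meets the converse for all $p$, and the proof rests on a sharp integral inequality of P\'olya--Knopp type. We also find the exact ratios for power-concave densities, including $p=\infty$. For heavy-tailed convex measures, we show that the largest ratio is finite exactly when $p$ is below the tail index, and that the extremal model can change.
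\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{ntropy} limits how well a quantity can be predicted. For Gaussian processes under squared loss the limit is exact, and is given by the Kolmogorov--Szeg\"o formula. For general distributions, the estimation counterpart of Fano's inequality \cite{CT} keeps one direction of this identity. Fang and Zhu \cite{FZ} extended that direction to all $\mathcal{L}_p$ norms, and applied it to prediction with side information, to generalization, and to recursive algorithms. They proposed the bounds as benchmarks of how much an algorithm could still be improved.

Such a use calls for a converse, since an algorithm may miss the benchmark only because the benchmark is loose. No converse holds for all distributions: a variable that is uniform on two short intervals around $\pm1$ has very negative entropy and a prediction error close to $1$. The standard assumption that excludes such examples is log-concavity. It covers Gaussian data, uniform distributions on convex bodies, and linear models driven by independent exponential, Laplace, logistic, or uniform variables.

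In this paper, we prove that for jointly log-concave data the least $\mathcal{L}_p$ error exceeds the bound of \cite{FZ} by at most the factor
\begin{equation}\label{Lambda}
\Lambda_p=\e^{\gamma-1}\,\Gamma\Big(\frac{p+1}{p}\Big)\big[p\,\e\,\Gamma(p+1)\big]^{1/p},
\end{equation}
where $\gamma$ is Euler's constant, and we characterize equality. Thus $\Lambda_p$ is exactly the most that any sharper lower bound can gain on this class. For example, $\Lambda_2=1.914\ldots$. We then examine the smaller and the larger classes in Borell's hierarchy of convex measures \cite{Borell}.

Section~II collects notation and tools. Section~III proves the converse for prediction and discusses its variants. Sections~IV and~V carry it over to generalization and recursion, and Section~VI lists what remains open.

The closest earlier results are of two kinds. Without conditioning, reverse moment--entropy inequalities for log-concave laws were given by Bobkov and Madiman \cite{BM} and by Marsiglietti and Kostina \cite{MK}. Sharp constants were found by Madiman, Nayar, and Tkocz \cite{MNT} for symmetric laws and $p\le2$, and by Melbourne, Nayar, and Roberto \cite{MNR} for the variance. The latter result was recently extended to vectors \cite{OAI}. Applied to each conditional law, these results bound the error by an exponential moment of that law's entropy. Jensen's inequality then points the wrong way, and we shall see that the sharp constant of \cite{MNR,OAI} fails under conditioning.

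Second, for the uniform distribution on a convex body, our question reduces to Berwald's inequality \cite{Berwald}, in the form given by Gardner and Zhang for radial mean bodies \cite{GZ}. That case suggests the extremal model. There all conditional laws are uniform, and the midpoint is the best predictor for every $p$. The difficulty in general comes from skewed conditional laws, for which the predictor has to move with $p$.

\section{Preliminaries}

Random variables are in boldface, and $\|\y\|_p=(\E|\y|^p)^{1/p}$. Logarithms are natural, so that $\e^h$ here is $2^h$ in \cite{FZ}. We write $h$, $I$, and $D$ for differential entropy, mutual information, and relative entropy \cite{CT}. The law $\mathrm{Gamma}(a)$ has density $t^{a-1}\e^{-t}/\Gamma(a)$. Harmonic numbers are $H_a=\gamma+\Gamma'(a+1)/\Gamma(a+1)$, and binomial coefficients are defined through $\Gamma$.

\begin{definition}
For a target $\y\in\R$ and data $\z\in\R^d$, $d\ge0$, let
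\begin{align*}
\varepsilon_p(\y|\z)&=\inf_g\|\y-g(\z)\|_p,\\
B_p(\y|\z)&=\frac{\e^{h(\y|\z)}}{2\Gamma\big(\frac{p+1}{p}\big)(p\e)^{1/p}},
\end{align*}
where $g$ ranges over measurable functions.
\end{definition}

The bound of \cite[Theorem~1]{FZ} is $\varepsilon_p\ge B_p$.

We call a random vector log-concave if it has a log-concave density. Such a density is bounded and decays exponentially, so its moments and entropy are finite. The following facts are classical \cite{Prekopa,Borell,BL}.

\begin{lemma}\label{PL}
(a) (Pr\'ekopa--Leindler) Let $0<s<1$. If nonnegative measurable functions on $\R^d$ satisfy $f_s((1-s)z_0+sz_1)\ge f_0(z_0)^{1-s}f_1(z_1)^s$ for all $z_0,z_1$, then $\int f_s\ge(\int f_0)^{1-s}(\int f_1)^s$. In particular, marginals of log-concave functions are log-concave.

(b) (Borell--Brascamp--Lieb) Let $f\ge0$ be such that $f^{-1/a}$ is convex, with the value $+\infty$ allowed. If $\bar f$ is obtained by integrating out $b<a$ variables, then $\bar f^{-1/(a-b)}$ is convex.
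\end{lemma}

The next lemma is the usual single-crossing argument behind Berwald's inequality. By the tail of $\rr$ we mean the function $r\mapsto\mathbb{P}(\rr>r)$.

\begin{lemma}\label{cross}
Let $\rr,\mathbf{t}>0$ have integrable logarithms and tails $\phi,\psi$. Then
\begin{equation}\label{logtail}
\E\log\rr-\E\log\mathbf{t}=\int_0^\infty(\phi-\psi)\frac{\dd r}{r}.
\end{equation}
Suppose that this is zero and that, for some $r_0\in[0,\infty]$, $\phi\ge\psi$ on $(0,r_0)$ and $\phi\le\psi$ on $(r_0,\infty)$. If $p>0$ and $\E\mathbf{t}^p<\infty$, then $\E\rr^p\le\E\mathbf{t}^p$, with equality only if $\phi=\psi$.
\end{lemma}

\begin{IEEEproof}
Identity \eqref{logtail} follows from Fubini's theorem. If $r_0$ is $0$ or $\infty$, the hypotheses force $\phi=\psi$. Otherwise
\[
\E\rr^p-\E\mathbf{t}^p=p\int_0^\infty(r^p-r_0^p)(\phi-\psi)\frac{\dd r}{r},
\]
and the integrand is nonpositive.
\end{IEEEproof}

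The last lemma is the strong data processing inequality for sums of i.i.d.\ variables \cite{KN}, specialized to gamma laws. We include the short proof, which is the argument for Han's inequality \cite{CT}, so as to cover all real $p$.

\begin{lemma}\label{gamma}
Let $p>1$. Let $\mathbf{v}$ have a bounded density with compact support in $(0,\infty)$, and let $\mathbf{b}\sim\mathrm{Beta}(1,p-1)$ be independent of it. Then
\[
h(\mathbf{v})+(p-1)\E\log\mathbf{v}-\log\Gamma(p)\le p\,h(\mathbf{b}\mathbf{v}).
\]
\end{lemma}

\begin{IEEEproof}
Since $\E\mathbf{b}=1/p$, the claim is equivalent to
\[
D(\mathbf{b}\mathbf{v}\,\|\,\mathrm{Gamma}(1))\le\tfrac1p D(\mathbf{v}\,\|\,\mathrm{Gamma}(p)).
\]
Let $(\mathbf{w}_1,\ldots,\mathbf{w}_l)$ be $\mathbf{v}$ times an independent Dirichlet vector with all parameters $p/l$. If $\mathbf{v}$ were $\mathrm{Gamma}(p)$, these coordinates would be i.i.d.\ $\mathrm{Gamma}(p/l)$. Let $D_i$ be the relative entropy of the first $i$ coordinates with respect to that product law. Then $D_0=0$ and $D_l=D(\mathbf{v}\|\mathrm{Gamma}(p))<\infty$.

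By the chain rule, $D_{i+1}-D_i$ is the conditional relative entropy of $\mathbf{w}_{i+1}$ given $\mathbf{w}_1,\ldots,\mathbf{w}_i$. Dropping $\mathbf{w}_1$ from the conditioning does not increase it, and by exchangeability gives $D_i-D_{i-1}$. Hence $D_i$ is convex in $i$, and $D_i\le(i/l)D_l$.

Take $l$ large, $i=\lfloor l/p\rfloor+1$, and $a=ip/l\in(1,p)$. Multiply $\mathbf{w}_1+\cdots+\mathbf{w}_i$ by an independent $\mathrm{Beta}(1,a-1)$ variable. The result has the law of $\mathbf{b}\mathbf{v}$, while the same operation on the product law gives $\mathrm{Gamma}(1)$. Data processing yields $D(\mathbf{b}\mathbf{v}\|\mathrm{Gamma}(1))\le(i/l)D_l$. Now let $l\to\infty$.
\end{IEEEproof}

\section{Converse Limits of Prediction with or without Side Information}

Consider inputs $\x_i\in\R^n$ and outputs $\y_i\in\R$. At time $k$, the output $\y_k$ is to be predicted from $\y_{0,\ldots,k-1}$ and $\x_{0,\ldots,k}$.

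\begin{observation}\label{obs}
Put $\y=\y_k$ and $\z=(\y_{0,\ldots,k-1},\x_{0,\ldots,k})$, and let $f$ be their joint density. The least error of any algorithm at time $k$ is $\varepsilon_p(\y|\z)$, and
\[
\varepsilon_p(\y|\z)^p=\int\min_{c\in\R}\int|y-c|^pf(y,z)\dd y\dd z.
\]
For $1<p<\infty$ the minimizer is unique and measurable in $z$, and randomization does not help.
\end{observation}

Our main result is the following.

\begin{theorem}\label{main}
Let $(\y,\z)\in\R\times\R^d$ be log-concave and let $1<p<\infty$. Then
\begin{equation}\label{converse}
\varepsilon_p(\y|\z)\le\frac{\Gamma(p+1)^{1/p}}{2}\,\e^{\gamma-1+h(\y|\z)}=\Lambda_pB_p(\y|\z).
\end{equation}
Equality holds if and only if, given $\z$, the target is uniform on an interval of length $\ell(\z)$, where a constant multiple of $\ell(\z)$ has law $\mathrm{Gamma}(2)$.
\end{theorem}

For instance, equality holds for every $p$ when
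\begin{equation}\label{example}
\y=\mathbf{a},\qquad\z=\mathbf{a}+\mathbf{a}',
\end{equation}
with $\mathbf{a},\mathbf{a}'$ independent standard exponential variables. Independent coordinates may be appended to $\z$. At the other end, $\varepsilon_p=B_p$ when $\y$ is independent of $\z$ with density proportional to $\e^{-|y|^p}$. Both ends of $1\le\varepsilon_p/B_p\le\Lambda_p$ are therefore attained for every $d\ge1$.

The proof needs four propositions. Let
\[
F(y,z)=\int_{-\infty}^yf(t,z)\dd t,\quad G(y,z)=\int_y^\infty f(t,z)\dd t,
\]
and let $m(z)=F(y,z)+G(y,z)$ be the density of $\z$. By Lemma~\ref{PL}(a), $F$ and $G$ are log-concave in $(y,z)$. For $0<q<\infty$ put
\[
M_q(u,v)=\Big(\frac{u^{-q}+v^{-q}}{2}\Big)^{-1/q},
\]
with $M_q=0$ if $uv=0$, and put $M_\infty=\min$. For $r\ge0$ define
\begin{align*}
A_q(r,z)&=2\sup_yM_q\big(F(y,z),G(y+r,z)\big),\\
\phi_q(r)&=\int A_q(r,z)\dd z,\qquad\phi=\phi_\infty.
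\end{align*}
These functions measure how much mass can lie on both sides of a gap of width $r$. The supremum may be taken over rational $y$, so $A_q$ is measurable. Also $\phi\le\phi_q\le1$. When $d=0$, integrals over $z$ are omitted.

Let $Q_z$ be the quantile function of $\y$ given $\z=z$. Let $\mathbf{u}$ be uniform on $(0,1/2)$ and independent of $\z$, and set
\[
\rr=Q_\z(1-\mathbf{u})-Q_\z(\mathbf{u}).
\]
This variable is positive and has no atoms. We have $Q_z(1-u)-Q_z(u)\ge r$ exactly when some $y$ satisfies $F(y,z)\ge um(z)$ and $G(y+r,z)\ge um(z)$. Hence $\phi$ is the tail of $\rr$.

We shall see that $\phi$ controls the entropy, while $\phi_{1/(p-1)}$ controls the error. The first proposition links the two functions.

\begin{proposition}\label{interp}
For $r>0$ and $0<s<1$,
\begin{equation}\label{step}
\phi(sr)\ge\phi_{s/(1-s)}(r)^s.
\end{equation}
Consequently, for $p>1$ we have $\phi_{1/(p-1)}(r)\le\e^{-w(r)}$, where
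\begin{equation}\label{w}
w(r)=-p\int_0^r\Big(1-\frac tr\Big)^{p-1}\log\phi(t)\frac{\dd t}{t}\in[0,\infty].
\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $q=s/(1-s)$. Take $z_0$ with $m(z_0)>0$, and take $(y_1,z_1)$ such that $u=F(y_1,z_1)$ and $v=G(y_1+r,z_1)$ are positive. Write $M=M_q(u,v)$. Since $(M/u)^q+(M/v)^q=2$, there is $y_0$ with
\begin{align*}
F(y_0,z_0)&=\tfrac12m(z_0)(M/u)^q,\\
G(y_0,z_0)&=\tfrac12m(z_0)(M/v)^q.
\end{align*}
Let $(y_s,z_s)=(1-s)(y_0,z_0)+s(y_1,z_1)$. By log-concavity and $q(1-s)=s$, both $F(y_s,z_s)$ and $G(y_s+sr,z_s)$ are at least $(m(z_0)/2)^{1-s}M^s$. Taking the supremum over $y_1$ gives
\[
A_\infty(sr,z_s)\ge m(z_0)^{1-s}A_q(r,z_1)^s.
\]
This also holds when the right side vanishes, so Lemma~\ref{PL}(a) yields \eqref{step}.

Next, for $u,v>0$ and $\tau=\frac12|\log(u/v)|$,
\[
\log M_q(u,v)=\log\sqrt{uv}-\int_0^\tau\tanh(qt)\dd t.
\]
This is convex in $q>0$. Suprema preserve log-convexity, and so do integrals, by H\"older's inequality. Thus $q\mapsto\phi_q(r)$ is either identically zero, in which case there is nothing to prove, or positive and log-convex.

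Let $\mathbf{s}$ have density $p(1-s)^{p-1}$ on $(0,1)$. Then $\E[\mathbf{s}/(1-\mathbf{s})]=1/(p-1)$. By Jensen's inequality and \eqref{step},
\begin{align*}
\log\phi_{1/(p-1)}(r)&\le\E\log\phi_{\mathbf{s}/(1-\mathbf{s})}(r)\\
&\le\E\big[\mathbf{s}^{-1}\log\phi(\mathbf{s}r)\big]=-w(r),
\end{align*}
as claimed.
\end{IEEEproof}

Since $\phi_q\ge\phi$, \eqref{step} also shows that $\phi(r)^{1/r}$ is nonincreasing. Hence $1-\phi(r)=O(r)$ near zero and $\phi$ decays exponentially, so $\log\rr$ is integrable.

\begin{proposition}\label{entropy}
We have $\E\log\rr\le h(\y|\z)-1$, with equality if and only if the conditional law of $\y$ is almost surely uniform.
\end{proposition}

\begin{IEEEproof}
Fix $z$ with $m(z)>0$, and let $f_z=f(\cdot,z)/m(z)$. For $0<u<1/2$ put $a=Q_z(u)$ and $b=Q_z(1-u)$. Then
\begin{align}
1-2u=\int_a^bf_z&\ge(b-a)\int_0^1f_z(a)^{1-t}f_z(b)^t\dd t\nonumber\\
&\ge(b-a)\sqrt{f_z(a)f_z(b)},\label{chord}
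\end{align}
with equality throughout exactly when $f_z$ is constant on $[a,b]$. Take logarithms and average over $u$ and $z$. The claim follows from $\E\log(1-2\mathbf{u})=-1$ and the fact that $-\int_0^1\log f_z(Q_z(u))\dd u$ is the entropy of $f_z$.
\end{IEEEproof}

The next proof constructs a predictor by balancing two weighted tails. It then uses the level-set method of Henstock and Macbeath \cite{HM}.

\begin{proposition}\label{risk}
For $1<p<\infty$,
\[
\big(2\varepsilon_p(\y|\z)\big)^p\le\int_0^\infty pr^{p-1}\phi_{1/(p-1)}(r)\dd r.
\]
\end{proposition}

\begin{IEEEproof}
Let $q=1/(p-1)$. Fix $z$ with $m(z)>0$ and drop it from the notation. For $c\in\R$ and $s,t>0$ put
\[
\alpha(s)=s^{p-1}F(c-s),\qquad\beta(t)=t^{p-1}G(c+t).
\]
Then $\int|y-c|^pf(y)\dd y=p\int\alpha+p\int\beta$.

The quantity $(\sup\alpha)^q=\sup_y(c-y)_+F(y)^q$ is finite by exponential decay. As a function of $c$ it is Lipschitz and nondecreasing, and it tends to infinity as $c\to\infty$. The same holds for $(\sup\beta)^q$ with the direction of $c$ reversed. We can thus choose $c$ with $\sup\alpha=\sup\beta$.

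Let $\eta(r)=2^{-p}r^{p-1}A_q(r)$, and let $0<\tau<\sup\alpha$. Suppose that $\alpha(s)>\tau$ and $\beta(t)>\tau$. With $u=F(c-s)$ and $v=G(c+t)$, this says $s>(\tau/u)^q$ and $t>(\tau/v)^q$. Averaging gives $(s+t)/2>(\tau/M_q(u,v))^q$, so
\[
\eta(s+t)\ge\Big(\frac{s+t}{2}\Big)^{p-1}M_q(u,v)>\tau.
\]
Thus $\{\eta>\tau\}$ contains the sum of the nonempty open sets $\{\alpha>\tau\}$ and $\{\beta>\tau\}$. By the Brunn--Minkowski inequality on the line, its measure is at least the sum of theirs. Integrating over $\tau$ gives $\int\eta\ge\int\alpha+\int\beta$. Now integrate over $z$ and use Observation~\ref{obs}.
\end{IEEEproof}

It remains to integrate $\e^{-w}$, which is a weighted geometric product of values of $\phi$. The inequality needed is in the spirit of the P\'olya--Knopp inequality \cite{HLP}. It requires no concavity, and it is an equality for exponential tails.

\begin{proposition}\label{knopp}
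Let $\phi$ be the tail of any positive variable $\rr$ with integrable logarithm. Let $p>1$, and define $w$ by \eqref{w}. Then
\[
\int_0^\infty pr^{p-1}\e^{-w(r)}\dd r\le\Gamma(p+1)\,\e^{p(\gamma+\E\log\rr)}.
\]
\end{proposition}

\begin{IEEEproof}
Let $S_j=\{r\in[1/j,j]:w(r)\le j\}$ and
\[
Z=\frac1{\Gamma(p)}\int_{S_j}r^{p-1}\e^{-w(r)}\dd r.
\]
By monotone convergence, it suffices to show that $\log Z\le p(\gamma+\E\log\rr)$ whenever $Z>0$. Let $\mathbf{v}$ have density $r^{p-1}\e^{-w(r)}/(Z\Gamma(p))$ on $S_j$. Then
\[
\log Z=h(\mathbf{v})+(p-1)\E\log\mathbf{v}-\log\Gamma(p)-\E w(\mathbf{v}).
\]
Let $\mathbf{t}=\mathbf{b}\mathbf{v}$ as in Lemma~\ref{gamma}. It has bounded support, finite entropy, an integrable logarithm, and tail
\[
\psi(t)=\E(1-t/\mathbf{v})_+^{p-1}.
\]
By Tonelli's theorem, $\E w(\mathbf{v})=-p\int\psi\log\phi\dd t/t$, and this is at most $j$. Lemma~\ref{gamma} therefore gives
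\begin{equation}\label{k1}
\frac1p\log Z\le h(\mathbf{t})+\int_0^\infty\psi\log\phi\,\frac{\dd t}{t}.
\end{equation}

To bound $h(\mathbf{t})$, let $\kappa$ be the density of $\mathbf{t}$ and put
\[
\boldsymbol{\xi}=\frac{-\psi(\mathbf{t})\log\psi(\mathbf{t})}{\mathbf{t}\,\kappa(\mathbf{t})}.
\]
The variable $-\log\psi(\mathbf{t})$ is standard exponential, so it has mean $1$ and its logarithm has mean $-\gamma$. Hence $\E\log\boldsymbol{\xi}=h(\mathbf{t})-\E\log\mathbf{t}-1-\gamma$. From $\log\boldsymbol{\xi}\le\boldsymbol{\xi}-1$ we obtain
\begin{equation}\label{k2}
h(\mathbf{t})\le\gamma+\E\log\mathbf{t}-\int_0^\infty\psi\log\psi\,\frac{\dd t}{t}.
\end{equation}
This integral is finite because $\psi=1-O(t)$ near zero. Combining \eqref{k1} and \eqref{k2} with $\psi\log(\phi/\psi)\le\phi-\psi$ gives
\[
\frac1p\log Z\le\gamma+\E\log\mathbf{t}+\int_0^\infty(\phi-\psi)\frac{\dd t}{t}.
\]
By \eqref{logtail}, the right side equals $\gamma+\E\log\rr$.
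\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
Propositions~\ref{risk}, \ref{interp}, \ref{knopp}, and~\ref{entropy}, in this order, give
\begin{align*}
(2\varepsilon_p)^p&\le\int_0^\infty pr^{p-1}\phi_{1/(p-1)}(r)\dd r\\
&\le\int_0^\infty pr^{p-1}\e^{-w(r)}\dd r\\
&\le\Gamma(p+1)\,\e^{p(\gamma+\E\log\rr)}\\
&\le\Gamma(p+1)\,\e^{p(\gamma-1+h(\y|\z))}.
\end{align*}
This is \eqref{converse}.

For the equality case, note that if the conditional laws are uniform with lengths $\ell(\z)$, then $\rr=(1-2\mathbf{u})\ell(\z)$ and
\begin{equation}\label{flat}
2\varepsilon_p=\|\rr\|_p,\qquad h(\y|\z)=1+\E\log\rr.
\end{equation}
If moreover $\ell(\z)\sim\mathrm{Gamma}(2)$, then $\rr$ is standard exponential, and equality holds in \eqref{converse}. Rescaling $\y$ preserves equality.

Conversely, assume equality. By Proposition~\ref{entropy} the conditional laws are uniform, so \eqref{flat} applies. Rescale $\y$ so that $\E\log\rr=-\gamma$. Then $\E\rr^p=\Gamma(p+1)$. Since $\phi(r)^{1/r}$ is nonincreasing, Lemma~\ref{cross} applies with $\psi(r)=\e^{-r}$, and shows that $\rr$ is standard exponential. For real $\omega$ it follows that
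\[
\E\,\ell(\z)^{\mathrm{i}\omega}=(1+\mathrm{i}\omega)\E\,\rr^{\mathrm{i}\omega}=\Gamma(2+\mathrm{i}\omega),
\]
so $\ell(\z)\sim\mathrm{Gamma}(2)$.
\end{IEEEproof}

As $\Lambda_p$ does not depend on $d$, the converse passes to the limit of an infinite past.

\begin{corollary}\label{stationary}
Let $\{(\x_k,\y_k)\}$ be stationary with log-concave finite blocks, and let $h_\infty(\y\|\x)$ be its causally conditional entropy rate. For $1<p<\infty$, set
\[
B=\frac{\e^{h_\infty(\y\|\x)}}{2\Gamma\big(\frac{p+1}{p}\big)(p\e)^{1/p}}.
\]
Then
\[
B\le\lim_{k\to\infty}\varepsilon_p(\y_k|\y_{0,\ldots,k-1},\x_{0,\ldots,k})\le\Lambda_pB,
\]
and both bounds can be attained with $B>0$.
\end{corollary}

\begin{IEEEproof}
By stationarity, the least errors and the conditional entropies are nonincreasing in $k$, and the latter tend to $h_\infty(\y\|\x)\in[-\infty,\infty)$. Pass to the limit in $B_p\le\varepsilon_p\le\Lambda_pB_p$. For equality, take i.i.d.\ copies of either pair described after Theorem~\ref{main}, with $\x_k$ in the role of $\z$.
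\end{IEEEproof}

\subsection{Prediction without Side Information}

Removing the inputs does not lower the worst case.

\begin{corollary}\label{noside}
If $\y_{0,\ldots,k}$ is log-concave and $1<p<\infty$, then
\[
\varepsilon_p(\y_k|\y_{0,\ldots,k-1})\le\Lambda_pB_p(\y_k|\y_{0,\ldots,k-1}).
\]
One sequence attains equality for all $p$ and all odd $k$.
\end{corollary}

This is Theorem~\ref{main} with $\z=\y_{0,\ldots,k-1}$. For equality, let the pairs $(\y_{2i},\y_{2i+1})$ be independent copies of $(\mathbf{a}+\mathbf{a}',\mathbf{a})$.

The predictor in Theorem~\ref{main} must be allowed to depend on $p$, even when there are no data. Let $\y$ be standard exponential, so that $h(\y)=1$. The right side of \eqref{converse} is then $\frac12\e^\gamma\,\Gamma(p+1)^{1/p}$, where $\frac12\e^\gamma=0.8905\ldots$. On the other hand, every constant $c$ satisfies
\[
\|\y-c\|_p\ge\e^{-\max(c,0)/p}\,\Gamma(p+1)^{1/p}.
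\]
Hence every fixed predictor violates the bound for large $p$. The median does so for all $p\ge6$, and the mean for all $p\ge9$.

The same example has $\varepsilon_2/\sqrt2=0.707\ldots>\log2=\varepsilon_1$. Thus $\varepsilon_p/\Gamma(p+1)^{1/p}$ can increase with $p$, and the usual moment comparison does not reduce the theorem to a single exponent.

\subsection{Special Cases}

For $p=2$, write $\mathrm{mmse}=\E\,\mathrm{Var}(\y|\z)$. Theorem~\ref{main} and the estimation counterpart of Fano's inequality give the sharp range
\begin{equation}\label{mmse}
1-\gamma+\frac{\log2}{2}\le h(\y|\z)-\frac{\log\mathrm{mmse}}{2}\le\frac{\log(2\pi\e)}{2}.
\end{equation}
The lower end is $0.769\ldots$, whereas without conditioning it is $1$ \cite{MNR}.

Letting $p\downarrow1$ extends the inequality \eqref{converse} to $p=1$. As $p\to\infty$, $\Lambda_p\sim\e^{\gamma-2}p$, so the $\mathcal{L}_\infty$ bound $B_\infty=\frac12\e^{h(\y|\z)}$ of \cite{FZ} has no converse on the whole class. It has a sharp one for power-concave densities.

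\begin{theorem}\label{finite}
Let $N\ge d+1$ be real. Suppose that $(\y,\z)\in\R\times\R^d$ has density proportional to $\chi^{N-d-1}$ on an open convex set, where $\chi$ is positive and concave. Then, for $1<p<\infty$,
\[
\varepsilon_p(\y|\z)\le\frac12\binom{N+p}{p}^{-1/p}\e^{H_N-1+h(\y|\z)},
\]
and $\varepsilon_\infty(\y|\z)\le\e^{H_N-1}B_\infty(\y|\z)$. For every $d\ge1$, one distribution attains all these bounds.
\end{theorem}

\begin{IEEEproof}
We use the standard lifting to a cone. Let $\mathbf{t}\sim\mathrm{Gamma}(N+1)$ be independent of $(\y,\z)$. The density of $(\mathbf{t}\y,\mathbf{t}\z,\mathbf{t})$ is proportional to
\[
\big[t\chi(y/t,z/t)\big]^{N-d-1}\e^{-t}
\]
on a convex cone. It is log-concave because the perspective of $\chi$ is concave. Moreover,
\begin{align*}
\varepsilon_p(\mathbf{t}\y|\mathbf{t}\z,\mathbf{t})&=\|\mathbf{t}\|_p\,\varepsilon_p(\y|\z),\\
h(\mathbf{t}\y|\mathbf{t}\z,\mathbf{t})&=h(\y|\z)+H_N-\gamma.
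\end{align*}
Since $\E\mathbf{t}^p=\Gamma(N+p+1)/\Gamma(N+1)$, Theorem~\ref{main} gives the first bound.

Let $L$ be the essential supremum of the lengths of the conditional supports. For $r<L$, every predictor errs by at least $r/2$ with probability at least $\phi(r)/2>0$. Hence $L/2\le\lim_{p\to\infty}\varepsilon_p\le\e^{H_N-1}B_\infty$. The midpoint predictor gives $\varepsilon_\infty\le L/2$.

For equality, take $\chi=1-\sum_iz_i$ on the simplex where $0<y<z_1$, all $z_i>0$, and $\chi>0$. Then $\y$ is conditionally uniform on $(0,\z_1)$, and $\z_1\sim\mathrm{Beta}(2,N-1)$. So $\mathbf{t}\z_1\sim\mathrm{Gamma}(2)$, which settles finite $p$. Finally, $\varepsilon_\infty=1/2$ and $h(\y|\z)=1-H_N$.
\end{IEEEproof}

The case $N=d+1$ is that of a uniform distribution on a convex body, and recovers the inequality of \cite{GZ} mentioned in Section~I.

\subsection{Heavy Tails}

In Theorems~\ref{main} and~\ref{finite}, a model with uniform conditional laws is the worst one for every $p$. This fails for classes arbitrarily close to the log-concave one.

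For $\nu>1$, consider all $d\ge0$ and all densities $\chi^{-(\nu+d+1)}$ on open convex subsets of $\R\times\R^d$, with $\chi$ positive and convex. These are the $(-1/\nu)$-concave measures of \cite{Borell}, and they include Student laws with $\nu$ degrees of freedom. Each such density is at most a multiple of $(1+|y|+|z|)^{-(\nu+d+1)}$, so the entropies are finite. Let $K^*_{p,\nu}$ be the supremum of $\varepsilon_p(\y|\z)\e^{-h(\y|\z)}$ over this class. For $p<\nu$, the analogue of the constant in Theorem~\ref{finite} is
\[
K_{p,\nu}=\frac12\binom{\nu-1}{p}^{-1/p}\e^{H_{\nu-1}-1}.
\]

\begin{theorem}\label{heavy}
If $p\ge\nu$, then $K^*_{p,\nu}=\infty$. If $1<p<\nu$, then
\[
K_{p,\nu}\le K^*_{p,\nu}\le2^{1-1/p}K_{p,\nu},
\]
and $K_{p,\nu}$ is the maximum over models with uniform conditional laws. For every $\nu\ge5$, however, $K^*_{p,\nu}>K_{p,\nu}$ when $p<\nu$ is close enough to $\nu$.
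\end{theorem}

\begin{IEEEproof}
Let $\rr_\nu$ have tail $(1+r)^{-\nu}$. Then $\E\log\rr_\nu=-H_{\nu-1}$, and $\E\rr_\nu^p$ equals $\binom{\nu-1}{p}^{-1}$ for $p<\nu$ and is infinite otherwise. The density proportional to $(1+z)^{-\nu-2}$ on $\{0<y<z\}$ has uniform conditional laws, and its $\rr$ is distributed as $\rr_\nu$. By \eqref{flat}, it gives the first claim and attains $K_{p,\nu}$.

Now take any density in the class, and $p<\nu$. By Lemma~\ref{PL}(b), $F^{-1/(\nu+d)}$ and $G^{-1/(\nu+d)}$ are convex. Maxima and partial infima preserve convexity, so $A_\infty^{-1/(\nu+d)}$ is convex in $(r,z)$. By Lemma~\ref{PL}(b) again, $\phi^{-1/\nu}$ is convex. It equals $1$ at zero, so $(\phi(r)^{-1/\nu}-1)/r$ is nondecreasing. Hence $\log\rr$ is integrable, and after rescaling we may compare $\rr$ with $\rr_\nu$ by Lemma~\ref{cross}. This gives
\[
\|\rr\|_p\le2K_{p,\nu}\,\e^{1+\E\log\rr}.
\]
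The function $f_z^{-1/2}$ is convex because $\nu+d+1\ge2$. Bounding it by its chord and integrating gives $\int_a^bf_z\ge(b-a)\sqrt{f_z(a)f_z(b)}$, which is the conclusion of \eqref{chord}. Thus $1+\E\log\rr\le h(\y|\z)$ as before.

For uniform conditional laws, \eqref{flat} now gives the constant $K_{p,\nu}$. In general, the distances from the conditional median to $Q_\z(\mathbf{u})$ and to $Q_\z(1-\mathbf{u})$ add up to $\rr$. So $\varepsilon_p^p\le\frac12\E\rr^p$, which proves the upper bound.

Finally, take $d=0$ and $\y=\rr_\nu$, for which $h(\y)=1+1/\nu-\log\nu$. The optimal predictor $c>0$ satisfies
\[
\E(c-\y)_+^{p-1}=\E(\y-c)_+^{p-1}\le\E\y^{p-1}.
\]
It therefore stays bounded as $p\uparrow\nu$, while $\|\y\|_p\to\infty$. Hence $\varepsilon_p/\|\y\|_p\to1$, and
\[
\varepsilon_p\,\e^{-h(\y)}/K_{p,\nu}\longrightarrow2\nu\,\e^{-H_\nu}.
\]
This limit increases with $\nu$. It exceeds $1$ at $\nu=5$, since $H_5=137/60<\log10$.
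\end{IEEEproof}

\subsection{Relation to the Kolmogorov--Szeg\"o Formula}

The preprint \cite{OAI} proves that $h(\mathbf{w})\ge j+\frac12\log\det\mathrm{Cov}(\mathbf{w})$ for every log-concave $\mathbf{w}\in\R^j$. We use it only for the following comparison.

Let $\{\y_k\}$ be stationary with log-concave finite blocks, and let $\sigma^2$ be the linear prediction variance given by the Kolmogorov--Szeg\"o formula. The covariance determinant of $j$ consecutive outputs is at least $\sigma^{2j}$, so $\sigma\le\e^{h_\infty(\y)-1}$. For stationary data without side information, the bound of \cite{FZ} at $p=2$ is thus loose by at most $\sqrt{2\pi/\e}=1.520\ldots$, with equality for i.i.d.\ exponential outputs. Corollary~\ref{stationary} shows that side information raises the worst case to exactly $\Lambda_2=\e^\gamma\sqrt{\pi/\e}$.

\section{Converse Limits of Generalization}

Let $\z$ collect everything given to a learner, including the test input, and let $\z'$ be a further set of labels. Deterministic inputs are omitted from $\z$. The least generalization error is $\varepsilon_p(\y_{\mathrm{test}}|\z)$, whether the training data are fully labeled, partly labeled, or unlabeled.

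\begin{corollary}\label{learning}
Let $(\y_{\mathrm{test}},\z,\z')$ be log-concave and let $1<p<\infty$. Some learning algorithm based on $\z$ has $\mathcal{L}_p$ generalization error at most $\Lambda_pB_p(\y_{\mathrm{test}}|\z)$. Moreover,
\[
\left|\log\frac{\varepsilon_p(\y_{\mathrm{test}}|\z)}{\varepsilon_p(\y_{\mathrm{test}}|\z,\z')}-I(\y_{\mathrm{test}};\z'|\z)\right|\le\log\Lambda_p.
\]
\end{corollary}

\begin{IEEEproof}
Marginals are log-concave, so $\log(\varepsilon_p/B_p)$ lies in $[0,\log\Lambda_p]$ for both sets of data. The two values of $\log B_p$ differ by the stated mutual information.
\end{IEEEproof}

Thus mutual information measures the value of extra labels up to a factor that is independent of the sample size and of the number of parameters. This covers linear models in any features, with fixed inputs and jointly log-concave parameters and noise.

The factor $\Lambda_p$ in the first claim is already needed in a noiseless linear model. Take the parameter $(\mathbf{a},\mathbf{a}')$, the training input $(1,1)$, and the test input $(1,0)$. The two outputs then form the pair \eqref{example}.

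\section{Converse Limits of Recursion}

Consider the recursion
\[
\y_{k+1}=\y_k+g_k(\y_{0,\ldots,k})+\mathbf{n}_k.
\]
By \cite[Theorem~3]{FZ}, its increments have $\mathcal{L}_p$ norm at least $B_p(\mathbf{n}_k|\mathbf{n}_{0,\ldots,k-1},\y_0)$.

\begin{corollary}
Let $(\y_0,\mathbf{n}_{0,\ldots,k})$ be log-concave for every $k$, and let $1<p<\infty$. There are recursion functions such that, for all $k$,
\[
\|\y_{k+1}-\y_k\|_p\le\Lambda_pB_p(\mathbf{n}_k|\mathbf{n}_{0,\ldots,k-1},\y_0).
\]
No smaller constant has this property.
\end{corollary}

\begin{IEEEproof}
Once $g_0,\ldots,g_{k-1}$ are fixed, the vectors $\y_{0,\ldots,k}$ and $(\y_0,\mathbf{n}_{0,\ldots,k-1})$ determine each other. The least norm of the increment over $g_k$ is therefore $\varepsilon_p(\mathbf{n}_k|\mathbf{n}_{0,\ldots,k-1},\y_0)$. Choose the minimizers successively and apply Theorem~\ref{main}. For sharpness, let the noise be the extremal sequence of Corollary~\ref{noside}, independent of $\y_0$.
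\end{IEEEproof}

The states of the resulting nonlinear recursion need not be log-concave.

\section{Conclusion}

For log-concave data, the entropic bounds of Fang and Zhu on prediction, generalization, and recursion are within the factor \eqref{Lambda} of the optimum. This factor is attained, and the extremal distributions are the same for all $1<p<\infty$.

We leave three questions open: the exact value of $K^*_{p,\nu}$, which Theorem~\ref{heavy} determines only within a factor of $2$; the exact factor for stationary data without side information when $p\ne2$; and the extension of \eqref{mmse} to vector targets.

\begin{thebibliography}{99}
\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{FZ} S.~Fang and Q.~Zhu, ``Fundamental limits of prediction, generalization, and recursion: An entropic-innovations perspective,'' arXiv:2001.03813.
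\bibitem{Borell} C.~Borell, ``Convex set functions in $d$-space,'' \emph{Period. Math. Hungar.}, vol.~6, 1975.
\bibitem{BM} S.~Bobkov and M.~Madiman, ``The entropy per coordinate of a random vector is highly constrained under convexity conditions,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, 2011.
\bibitem{MK} A.~Marsiglietti and V.~Kostina, ``A lower bound on the differential entropy of log-concave random vectors with applications,'' \emph{Entropy}, vol.~20, no.~3, 2018.
\bibitem{MNT} M.~Madiman, P.~Nayar, and T.~Tkocz, ``Sharp moment-entropy inequalities and capacity bounds for symmetric log-concave distributions,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~1, 2021.
\bibitem{MNR} J.~Melbourne, P.~Nayar, and C.~Roberto, ``Minimum entropy of a log-concave variable for fixed variance,'' arXiv:2309.01840.
\bibitem{OAI} OpenAI, ``A sharp entropy bound and the simplex inequality for isotropic constants,'' preprint, github.com/openai/math, Oct. 2026.
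\bibitem{Berwald} L.~Berwald, ``Verallgemeinerung eines Mittelwertsatzes von J.~Favard f\"ur positive konkave Funktionen,'' \emph{Acta Math.}, vol.~79, 1947.
\bibitem{GZ} R.~J. Gardner and G.~Zhang, ``Affine inequalities and radial mean bodies,'' \emph{Amer. J. Math.}, vol.~120, 1998.
\bibitem{Prekopa} A.~Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, 1973.
\bibitem{BL} H.~J. Brascamp and E.~H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{J. Funct. Anal.}, vol.~22, 1976.
\bibitem{KN} S.~Kamath and C.~Nair, ``The strong data processing constant for sums of i.i.d.\ random variables,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2015.
\bibitem{HM} R.~Henstock and A.~M. Macbeath, ``On the measure of sum-sets (I): The theorems of Brunn, Minkowski, and Lusternik,'' \emph{Proc. London Math. Soc.} (3), vol.~3, 1953.
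\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd ed. Cambridge Univ. Press, 1952.
\end{thebibliography}

\end{document}
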